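# When Differential Privacy Matches $k$-Anonymity on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A common reason for releasing a sparse user–feature graph under $k$-anonymity is the belief that differential privacy would destroy it. We determine when this belief is correct. Suppose that each user has at most $d$ features, and let
$$K=\frac{\sqrt{d\log(1/\delta)}+\log(1/\delta)}{\epsilon}.$$
If $k\ge C_\alpha K$, there is an $(\epsilon,\delta)$-node differentially private mechanism whose output is $k$-anonymous and, up to the order of the rows, has Jaccard similarity within $\alpha$ of that of the best $k$-anonymization of the input. If $k\le c_\alpha K$, there are graphs on which $k$-anonymity by suppression attains similarity $1-\alpha$, while no private mechanism attains more than $\alpha$. Above the threshold we also give a polynomial-time, jointly private algorithm whose output is smooth-$\Omega(k)$-anonymous and which changes at most $1+\alpha$ times as many entries as an optimal $k$-anonymization.

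## 1 Introduction

Consider a curator who wants to publish a sparse binary matrix whose rows are users and whose columns are features. Differential privacy protects the users against arbitrary side information, but it requires noise. $k$-anonymity only requires each published row to occur at least $k$ times. It is open to attack [Coh22, GKS08], but it often preserves much of the data.

Esfandiari, Epasto, Mirrokni and Muñoz Medina [EEMM22] argue for the second option. They prove that an edge-private mechanism with expected Jaccard similarity $\alpha$ on all $n\times m$ inputs needs $\epsilon=\Omega(\log(\alpha^2nm))$. They then introduce smooth-$k$-anonymity, approximate it within a constant when the optimal similarity is at least $0.75$, and ask for a better understanding of how the privacy notions relate.

Their lower bound does not settle the curator's choice. It demands accuracy on all inputs, including those that have no good anonymization. It also keeps each user's name on that user's row, whereas an anonymized table is published without names. The question that remains is the following.

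> If a sparse graph has a good $k$-anonymization, can an equally good table be published with differential privacy?

We answer it for node differential privacy, the strongest notion in [EEMM22]. The answer depends on how $k$ compares with the quantity $K$ above, and the bounds match up to factors that depend only on the accuracy $\alpha$.

**Above the threshold.** A private mechanism can output a $k$-anonymous table, with the same $k$, that is within $\alpha$ of optimal (Theorem 5.1). This holds for every sparse input with at least $C_\alpha d/\epsilon$ edges, whatever its optimum, degree distribution or number of features. If the private table need not be $k$-anonymous, polynomial time suffices for $\delta=n^{-O(1)}$.

**Below the threshold.** Private mechanisms can lose almost everything on graphs where suppression loses almost nothing (Theorem 4.1).

**With names attached.** If each user must receive a row, we obtain joint privacy, smooth-$\Omega(k)$-anonymity and a purely multiplicative $1+\alpha$ guarantee in polynomial time (Theorem 5.2). Here $d$ can be replaced by the number of entries per user that the competing anonymization changes.

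## 2 Related work

$k$-anonymity is due to Samarati and Sweeney; see [Swe02]. Li, Qardaji and Su [LQS12] showed that data-independent generalization, combined with sampling and the removal of small classes, is differentially private. Gehrke et al. [GHLP12] extended this through crowd-blending privacy. Microaggregation has also been used to reduce sensitivity [SDSM14]. These works do not compete with the best data-dependent anonymization.

The closest algorithmic work is on private clustering [GLMRT10, GKM20, CNX21, JNN21, DHS24, GKKMS24]. With $n/k$ centers, the stated additive errors fall below $nd$ only when $k$ exceeds roughly $\min\{\sqrt m,\ d\log m\}/\epsilon$. The efficient algorithms also lose a constant factor in cost, which can reduce the Jaccard similarity to zero, and they do not control cluster sizes.

Our lower bound adapts the fingerprinting method [Tar08, BUV14]. It uses the padding idea of Peter, Tsfadia and Ullman [PTU24], who prove $\tilde\Omega(\sqrt d)$ bounds for weakly accurate averaging and clustering, and the group privacy argument of Steinke and Ullman [SU16]. We give a direct proof because we need arbitrarily low accuracy, long output lists and no logarithmic loss.

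Our algorithms build on several known ideas. The sketch is a variant of the Hamming sketches of [KOR00, OR02]. The first algorithm uses the exponential mechanism [MT07] and describes an assignment by auction prices [KC82], as Hsu et al. [HHRRW14] do for private matchings. The second covers users by balls of growing radius, as in [JNN21, CNX21]. It relies on the observation of Ghazi et al. [GKKMS24] that subsampling turns one-sided privacy into two-sided privacy.

Both algorithms need bounded noise of optimal size. Dagan and Kur [DK22] provide it unless $\delta$ is nearly exponentially small in the dimension, and [GKM21] obtain the optimal size in expectation. We need all parameter ranges, so Appendix A gives a construction from a $K$-norm density [HT10].

## 3 Setup

Let $U=\{1,\dots,n\}$ be the users and $F$ a set of $m$ features. In a bipartite graph $G=(U\cup F,E)$, the *row* $x_u\subseteq F$ is the neighborhood of $u$. The graph is *$d$-sparse* if $|x_u|\le d$ for all $u$. Distances and diameters refer to the Hamming distance $|x\oplus y|$. We write $E_H$ for the edges of another graph $H$ on the same nodes.

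**Definition 3.1 (Anonymity).** A *class* of $H$ is a maximal set of users with equal rows. $H$ is *$k$-anonymous* if every class has at least $k$ users. It is obtained *by suppression* if $E_H\subseteq E$. It is *smooth* if every feature given to a class is held in $G$ by at least half of that class.

**Definition 3.2 (Privacy).** Two distributions are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is *$(\epsilon,\delta)$-node private* if its outputs on any two graphs that differ in one row are $(\epsilon,\delta)$-close.

A *billboard mechanism* [HHRRW14] publishes a node private transcript, and the output row of $u$ is a function of the transcript and $x_u$. This implies joint privacy: the outputs of all other users together are private with respect to $x_u$.

**Definition 3.3 (Utility).** Let $J(G,H)=|E\cap E_H|/|E\cup E_H|$. Let $\bar J(G,H)$ be its maximum over all orderings of the rows of $H$. Let $\mathrm{Opt}_k(G)$ be the maximum of $J(G,H)$, or equivalently of $\bar J(G,H)$, over $k$-anonymous $H$.

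In particular, $\mathrm{Opt}_k(G)$ is at least the optimum for smooth-$k$-anonymity and for suppression. For $\tau\in(0,1]$ we also define
$$\ell(x,y)=|x\setminus y|+\tau|y\setminus x|,\qquad \mathrm{cost}(H)=|E\setminus E_H|+\tau|E_H\setminus E|.$$
When $\tau=1$, the cost is the number of changed entries.

Throughout, $2\le k\le n$, $0<\epsilon\le1$ and $0<\delta\le1/n$. We set
$$L=\ln(1/\delta),\qquad K(d)=(\sqrt{dL}+L)/\epsilon .$$
Implicit constants, including exponents in running times, depend only on the accuracy parameters and $\tau$. It therefore suffices to prove $(O(\epsilon),O(\delta))$-privacy and then rescale. We use basic adaptive composition and the Laplace mechanism [DR14]. We also use group privacy: if $G$ and $G'$ differ in at most $g$ rows, then
$$\Pr[\mathcal M(G)\in S]\le e^{g\epsilon}\big(\Pr[\mathcal M(G')\in S]+g\delta\big).\tag{1}$$

## 4 Comparison of privacy notions

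We first show that differential privacy cannot compete below the threshold. This remains true if each user may pick any published row, and different users may pick the same one.

**Theorem 4.1.** For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Suppose that $k\le cK(d)$, that $k$ divides $n$, that $\delta\le\min\{c,k^{-3}\}$, and that $m\ge2nd/\delta$. Let $\mathcal M$ be an $(\epsilon,\delta)$-node private mechanism that outputs a list of at most $n$ rows. Then there is a $d$-sparse graph $G$ with $|E|\ge nd/2$ such that:

1. $G$ has a $k$-anonymization by suppression with similarity at least $1-\alpha$.
2. $\mathbb E\max_HJ(G,H)\le\alpha$, where $H$ ranges over the graphs whose rows come from $\mathcal M(G)$.

In particular, if $\mathcal M$ outputs a graph, then $\mathbb E\,\bar J(G,\mathcal M(G))\le\alpha$.

*Proof.* Let $\phi=\alpha/40$. Split the users into blocks of size $k$. Give each block $d$ *slots*, and map all slots into $F$ by a uniformly random injection. Users will only hold features of their own block. A slot is *plain* if we give it to the entire block by default, and *marked* if it is randomized as described below.

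Call a row *short* if it has at most $2d/\alpha$ features. Fix a block. Let $y$ be a short listed row that contains the most features of the block, with lexicographic tie-breaking, or $y=\emptyset$ if no listed row is short. Let $Z$ be the fraction of the block's slots that lie in $y$. We construct the graph so that $\mathbb EZ\le5\phi$.

If nobody holds a slot, then given the graph and the other slots' locations, its location is uniform among at least $m-nd$ features. It therefore lies in some short listed row with probability at most
$$\frac{2nd/\alpha}{m-nd}\le\frac{2\delta}\alpha.\tag{2}$$

*Case 1: $k\le L/(4\epsilon)$.* Make all slots plain. Compare with the graph in which the rows of the block are empty. By (1) and (2), $\mathbb EZ\le\delta^{-1/4}(2\delta/\alpha+k\delta)$, which is at most $5\phi$ for small $c$.

*Case 2: $k>L/(4\epsilon)$.* For $c\le1/8$ this forces $d\ge L$ and $k\le2c\sqrt{dL}/\epsilon$. Let $g=\lfloor L/(4\epsilon)\rfloor$, and split each block into $h=\lceil k/g\rceil$ groups of size at most $g$. For small $c$,
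$$h\le k,\qquad hg\le2k,\qquad h\le32c\sqrt{d/L}.$$

Let $p_0=\phi/h=\sin^2\vartheta_0$ with $0<\vartheta_0<\pi/4$. Mark each slot independently with probability $\phi$. For a marked slot $f$, draw $\vartheta$ uniformly from $[\vartheta_0,\pi/2-\vartheta_0]$ and put $p_f=\sin^2\vartheta$. For a plain slot put $p_f=1$. The users of group $i$ hold $f$ if an independent bit $X_{if}\sim\mathrm{Bernoulli}(p_f)$ equals one.

Let $\Gamma(p)$ be the probability that $f\in y$ when the bits of slot $f$ have bias $p$. This polynomial is the same for all slots of the block. Put $W_{if}=(X_{if}-p_f)/\sqrt{p_f(1-p_f)}$ for marked slots and $W_{if}=0$ for plain ones. Let $V_i=\sum_{f\in y}W_{if}$, summing over the slots of the block. Differentiating $\Gamma$ gives, for a marked slot,
$$\mathbb E\Big[\mathbf 1_{f\in y}\sum_iW_{if}\ \Big|\ \vartheta\Big]=\sqrt{p_f(1-p_f)}\,\Gamma'(p_f)=\frac12\frac{\mathrm d}{\mathrm d\vartheta}\Gamma(\sin^2\vartheta).$$
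Hence
$$\mathbb E\sum_iV_i=\phi d\,\frac{\Gamma(1-p_0)-\Gamma(p_0)}{\pi-4\vartheta_0}.\tag{3}$$

Next we bound this sum using privacy. Suppose that the rows of group $i$ are emptied before $\mathcal M$ is run. Given the biases and locations, $y$ is then independent of that group's bits. The variables $W_{if}$ are independent and centered, with variance at most one. Their absolute values are at most $\sqrt{h/\phi}$, which is at most $\sqrt{d/L}$ for small $c$. Bernstein's inequality gives $\Pr[V_i>3\sqrt{dL}]\le\delta$ in this experiment.

By (1), in the real experiment some $V_i$ exceeds $3\sqrt{dL}$ with probability at most $h(1+g)\delta^{3/4}\le3k\delta^{3/4}$. Moreover, $|\sum_iV_i|\le\sum_f|\sum_iW_{if}|$, and the right side has $L_2$ norm at most $d\sqrt h$. By Cauchy–Schwarz,
$$\mathbb E\sum_iV_i\le3h\sqrt{dL}+d\sqrt{3hk}\,\delta^{3/8}\le96cd+2d\delta^{1/24}<\phi^2d/\pi$$
for small $c$. So (3) implies $\Gamma(1-p_0)-\Gamma(p_0)\le\phi$.

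Changing the bias by $p_0$ changes $\Gamma$ by at most $hp_0=\phi$, and $\Gamma(0)\le\phi$ by (2). Thus $\Gamma(1)\le4\phi$, and $\mathbb EZ\le\Gamma(1)+\phi\le5\phi$.

*Both cases.* With probability at least $1/2$, at most an $\alpha/2$ fraction of all slots are marked. Condition on this event. Then $|E|\ge nd/2$, and suppressing the marked slots proves item 1.

For item 2, users whose rows in $H$ are not short contribute at most $\frac\alpha2|E\cup E_H|$ to $|E\cap E_H|$. Every other user contributes at most $dZ$, with $Z$ taken for that user's block. So $J(G,H)$ is at most $\alpha/2$ plus twice the average of $Z$ over the blocks. The conditional expectation of this bound is at most $\alpha/2+20\phi=\alpha$. Some graph in the event therefore satisfies item 2. ∎

## 5 Algorithms and Analysis

Our main result is the converse of Theorem 4.1.

**Theorem 5.1.** For every $\alpha\in(0,1)$ there is $C$ such that, whenever $k\ge CK(d)$, there is an $(\epsilon,\delta)$-node private mechanism $\mathcal M$ with the following guarantee. For every $d$-sparse $G$ with $|E|\ge Cd/\epsilon$, with probability at least $1-\alpha$,
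$$\bar J(G,\mathcal M(G))\ge\mathrm{Opt}_k(G)-\alpha .$$
The mechanism can be chosen to have either one of these properties:

- (i) Its output is always $k$-anonymous.
- (ii) It runs in time polynomial in $n$, $m$ and $1/\delta$.

Part (ii) follows from a multiplicative guarantee that needs no bound on the degrees.

**Theorem 5.2.** For all $\alpha,\tau\in(0,1]$ there are $C,\gamma>0$ such that, whenever $\Delta\ge1$ and $k\ge CK(\Delta)$, there is an $(\epsilon,\delta)$-private billboard mechanism with the following guarantee. Let $G$ be any graph, and let $H^*$ be any $k$-anonymous graph that differs from $G$ in at most $\Delta$ entries per row. With probability at least $1-\alpha$, the output $H$ is $\gamma k$-anonymous, is smooth if $\tau=1$, and satisfies
$$\mathrm{cost}(H)\le(1+\alpha)\,\mathrm{cost}(H^*).$$
The mechanism runs in time polynomial in $n$, $m$ and $1/\delta$.

Both algorithms work in two stages. They first group the users through sketches of $O(L)$ bits, which accounts for the term $L/\epsilon$ in $K$. They then publish one full row per group, which accounts for the square root term.

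### 5.1 Preliminaries

The three lemmas of this subsection are proved in Appendix B.

Fix $\tau$ and let $\theta=\tau/(1+\tau)\in[\tau/2,1/2]$. Define
$$\mathrm{gain}(H)=|E|-\mathrm{cost}(H)=(1+\tau)|E\cap E_H|-\tau|E_H|.$$
Since $\mathrm{gain}(H)-\tau|E|=|E\cap E_H|-\tau|E\cup E_H|$, we have
$$J\ge\tau\iff\mathrm{gain}\ge\tau|E|,\qquad\quad \mathrm{gain}\ge(\tau-a)|E|\implies J\ge\tau-a.\tag{4}$$

For a multiset $A$ of rows, let $n_f(A)$ be the number of rows that contain $f$, and let $p_f=n_f(A)/|A|$. The best common row is $\{f:p_f>\theta\}$. Its total cost is
$$\mathrm{best}(A)=|A|\sum_f\min\{p_f,\tau(1-p_f)\}.$$
Computing the expected distance between two random rows of $A$ gives
$$2\sum_fp_f(1-p_f)\le\mathrm{diam}(A).\tag{5}$$

**Lemma 5.3.** To prove either part of Theorem 5.1, it suffices to give the following for all $\tau,a\in(0,1]$ and $k\ge C_{\tau,a}K(d)$: a mechanism that has the stated property, is private on $d$-sparse graphs, and attains $\bar J\ge\tau-a$ with probability at least $1-a$ whenever $\mathrm{Opt}_k(G)\ge\tau$.

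The next lemma is used to publish rows. It has no dependence on $m$.

**Lemma 5.4.** For every integer $W\ge1$ there are $R=O(K(W))$ and an efficient randomized map $\mathrm{Round}$ from $\mathbb R^F$ to rows such that:

1. $\mathrm{Round}(v)$ contains every $f$ with $v_f>R$ and no $f$ with $v_f<-R$.
2. If $\|v-v'\|_\infty\le1$, and each of $v,v'$ has at most $W$ coordinates in $[-R,R]$, then $\mathrm{Round}(v)$ and $\mathrm{Round}(v')$ are $(\epsilon,\delta)$-close.

We now define the *sketch with scale $s\ge\tau/20$ and accuracy $\eta\le1/10$*. Let $t=\lceil1800/(\tau^3\eta^2)\rceil$ and $\kappa=\eta\tau^2/(10t)$. Draw sets $F_1,\dots,F_D$, placing each feature in each set independently with probability $\kappa/s$. Define $\sigma(x)\in\mathbb Z_3^D$ by $\sigma(x)_i=|x\cap F_i|\bmod3$. With $\lambda(0)=0$, $\lambda(1)=1$ and $\lambda(-1)=\tau$, put
$$\hat\ell(x,z)=\frac{s}{\kappa D}\sum_{i=1}^D\lambda(\sigma(x)_i-z_i).$$
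The *cell* of $z\in\mathbb Z_3^D$ is the set of rows $x$ with $\hat\ell(x,z)\le(1+\eta)s$. Cells may overlap.

**Lemma 5.5.** For a suitable $D=O(\log(n/\beta))$ and any fixed set $\mathcal X$ of at most $2n+1$ rows, the following hold with probability at least $1-\beta$.

- (a) $|\hat\ell(x,\sigma(y))-\ell(x,y)|\le\eta s$ for all $x,y\in\mathcal X$ with $\ell(x,y)\le s$.
- (b) Every multiset $A$ of rows of $\mathcal X$ that lies in one cell satisfies $\mathrm{diam}(A)\le10s/\tau$ and $\mathrm{best}(A)\le(1+4\eta)s|A|$.

Part (b) holds for all $3^D$ cells, so searching over sketches cannot produce a false cluster.

### 5.2 Initial algorithm

This subsection proves Theorem 5.1(i). The main difficulty is that degrees vary, so noise calibrated to the largest degree would overwhelm users of small degree. We therefore treat ranges of degrees one at a time, starting from the top.

Fix $\tau$ and $a$ as in Lemma 5.3. Choose $\eta>0$ with $3\eta/\tau+14\eta+2\sqrt\eta\le a$, and let $B=\eta^{-2/\eta}$. Draw $\varsigma$ uniformly from $[0,1)$ and put $s_b=B^{b+\varsigma}$ for $0\le b\le\lceil\log_Bd\rceil$.

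*Band $b$* consists of the users with $s_b/B<|x_u|\le s_b$. Let $e_b$ be their total degree. Let $w_b=\eta s_b/B$, so that $w_b\le\eta|x_u|$ for every user in the band. There are $O(\log n)$ bands, because $\sqrt d\le k\le n$. Let $\beta$ be $\eta$ divided by the number of bands.

Each band has a sketch $\sigma_b$ with scale $2s_b$, accuracy $\eta/B$ and failure probability $\beta$. Define
$$\hat g(x,z)=|x|+\hat\ell(\emptyset,z)-\hat\ell(x,z).$$
Note that $|x|+\ell(\emptyset,y)-\ell(x,y)=(1+\tau)|x\cap y|$. So when Lemma 5.5(a) holds and $\emptyset\in\mathcal X$, all $x,y\in\mathcal X$ of size at most $s_b$ satisfy
$$\big|\hat g(x,\sigma_b(y))-(1+\tau)|x\cap y|\big|\le4w_b.\tag{6}$$

A *plan* $\Pi$ for band $b$ is a possibly empty list of triples $(z_i,N_i,P_i)$. Here $z_i\in\mathbb Z_3^D$, the integer $N_i\in[k,n]$ is a number of seats, and the integer $P_i\in[0,5nB/\eta]$ is a price. User $u$ of the band *applies* to the index $i$ that maximizes
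$$\hat g(x_u,z_i)-w_b\Big\lfloor\frac{P_i+u-1}{n}\Big\rfloor,$$
provided that the maximum is positive. Ties go to the smallest $i$. Let $A_i$ be the first $N_i$ applicants to $i$ in the order of $U$, or all of them if there are fewer. The *value* of the plan is
$$V_b(\Pi)=\sum_i\Big[(1+\tau)\sum_f\big(n_f(A_i)-\theta N_i\big)_+-kw_b\Big].$$

A choice of one plan per band is *feasible* if $n$ minus its total number of seats is zero or at least $k$. Let $M\ge2/\beta$ be an upper bound on the number of possible triples, with $\ln M=O(L)$.

**Algorithm $\mathrm{Alg}_1$.**

1. Process the bands in decreasing order. For band $b$, consider the plans $\Pi$ that, together with the earlier choices, can be completed feasibly. Let $\Phi_b(\Pi)$ be $V_b(\Pi)$ plus the largest total value of such a completion on the lower bands. Choose $\Pi$ with probability proportional to $M^{-2|\Pi|}\exp(\epsilon\Phi_b(\Pi)/s_b)$.
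2. For each chosen triple, output $N_i$ copies of one row $\mathrm{Round}\big((n_f(A_i)-\theta N_i)_f\big)$, using $W=\lceil2d/\theta\rceil$.
3. Add empty rows until there are $n$ rows.

*Proof of Theorem 5.1(i).* Feasibility makes the output $k$-anonymous. Take $C$ large enough that $R\le\eta\theta k/4$. A coordinate in $[-R,R]$ in step 2 then has $n_f(A_i)\ge\theta N_i/2$. So the number of such coordinates is at most
$$\frac2{\theta N_i}\sum_{u\in A_i}|x_u|\le W.\tag{7}$$

**Privacy.** Fix the plans and change one row. At most two sets $A_i$ change, each by at most one removal and one insertion of a row. By (7) and Lemma 5.4, step 2 is $(2\epsilon,2\delta)$-private.

For the same reason, $V_{b'}$ changes by at most $4s_{b'}$, and only when $b'$ is the user's old or new band. Such a change affects $\Phi_b$ only for $b\ge b'$. Given the earlier choices, the set of available plans does not depend on the data. So each of these two bands contributes privacy loss at most $2\epsilon\sum_{b\ge b'}4s_{b'}/s_b\le16\epsilon$ to step 1.

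**Good plans exist.** Let $H^*$ be $k$-anonymous, with rows $y_u$ and $J(G,H^*)\ge\tau$. Then $|E_{H^*}|\le|E|/\tau$. Assume that Lemma 5.5 holds in all bands for $\emptyset$ and the rows of $G$ and $H^*$.

Call $u$ *kept* if $y_u\neq\emptyset$ and the interval $[\eta|y_u|,|y_u|/\eta]$ contains $|x_u|$ and lies within the range of one band. A user whose degree is outside this interval has $|x_u\cap y_u|\le\eta(|x_u|+|y_u|)$. The interval contains a band boundary with probability at most $\log_B\eta^{-2}=\eta$. By Markov's inequality, with probability at least $1-\sqrt\eta$,
$$\sum_{u\text{ not kept}}|x_u\cap y_u|\le\eta|E_{H^*}|+(\eta+\sqrt\eta)|E|.\tag{8}$$

All kept members of a class of $H^*$ lie in one band $b$. For each class that has a kept member, put a triple in the plan for that band. Let $z_i=\sigma_b(y^i)$, where $y^i$ is the row of the class, and let $N_i$ be its size. These plans are feasible, since the remaining seats correspond to whole classes.

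To set the prices, start from zero. Whenever some $i$ has more than $N_i$ applicants, increase $P_i$ by one. This raises the price of $i$ for exactly one user of $U$. Hence $i$ loses at most one applicant, and no other index loses any. By (6) we have $\hat g\le3s_b$, so the process ends with all $P_i\le5nB/\eta$. At the end each $i$ has at most $N_i$ applicants, and exactly $N_i$ if $P_i>0$.

Compare this assignment with the one that sends kept users to their own classes and leaves the others unassigned. The price of $i$ for any user is within $w_b$ of the nominal price $w_bP_i/n$. The total nominal price of our assignment is $\sum_iN_iw_bP_i/n$, which is at least that of the comparison assignment. Each user chooses a best option, so our sum of $\hat g$ falls short of the comparison sum by at most $2w_b$ per user of the band.

By (6), the shortfall in the sum of $(1+\tau)|x_u\cap y^i|$ is then at most $10w_b$ per user, and so at most $10\eta e_b$ for the band. Furthermore,
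$$(1+\tau)\sum_f(n_f(A_i)-\theta N_i)_+\ge(1+\tau)\sum_{u\in A_i}|x_u\cap y^i|-\tau N_i|y^i|,$$
and $kw_b\le\eta N_i|y^i|$. Together with (8), this shows that the plans have total value at least
$$\mathrm{gain}(H^*)-3\eta|E_{H^*}|-(12\eta+2\sqrt\eta)|E|.\tag{9}$$

**The chosen plans are nearly as good.** At band $b$, let $\Pi^\circ$ maximize $\Phi_b$, and let $r=|\Pi^\circ|$. Replacing a plan by the empty plan preserves feasibility, so $V_b(\Pi^\circ)\ge0$. This gives $rkw_b\le2e_b$.

We claim that, except with probability $2/M$, the chosen plan loses at most $3rs_b\ln M/\epsilon$ in $\Phi_b$. The weights $M^{-2|\Pi|}$ sum to at most $2/M$ over nonempty plans, which proves the claim for $r=0$. They sum to at most $2$ over all plans. So for $r\ge1$ the failure probability is at most $2M^{-3r}/M^{-2r}\le2/M$.

The loss at band $b$ is therefore at most $6Be_b\ln M/(\eta\epsilon k)$, which is at most $\eta e_b$ for large $C$. The losses telescope, so the chosen plans have total value at least (9) minus $\eta|E|$.

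**The output.** Seat the users of $A_i$ on the rows of triple $i$, and fill the remaining seats arbitrarily. If $c_i$ is the published row, the gain is at least $(1+\tau)\sum_i\sum_{f\in c_i}(n_f(A_i)-\theta N_i)$, where $i$ ranges over the triples of all bands.

Rounding errs only on the coordinates counted in (7), and loses at most $2R$ on each. This totals at most $\eta|E|$. By (4), (9) and the choice of $\eta$, the gain is at least $(\tau-a)|E|$, so $\bar J\ge\tau-a$. The total failure probability is at most $\sqrt\eta+2\eta\le a$. Lemma 5.3 completes the proof. ∎

### 5.3 Efficient algorithm

We now prove Theorem 5.2. The algorithm opens clusters greedily at increasing scales. Its decisions depend on a secret sample, but each cluster takes all available users in its cell.

Set $\eta=\alpha/20$, $\beta=\eta\delta$ and $q=\epsilon/2$. Let $s_j=(\tau/20)(1+\eta)^j$ for $0\le j\le j_{\max}$, where $j_{\max}$ is the first index with $s_j\ge40\Delta/\tau$. Each scale has a sketch $\sigma_j$ with accuracy $\eta$ and failure probability $\beta/(j_{\max}+1)$. Let $M$ now denote the total number of cells. Since $\sqrt\Delta\le n$, we have $\ln M=O(L)$. Put
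$$N_0=2+\log_{1+\eta}\frac{40}{\tau\eta^2},\qquad\zeta=\frac{\eta^2\tau}{39N_0},\qquad T=2\Big\lfloor\frac{\zeta^2qk}4\Big\rfloor,\qquad k'=\Big\lfloor\frac T{24q}\Big\rfloor .$$
Then $k'=\Omega(k)$, and a large $C$ makes $T$ an arbitrarily large multiple of $L$.

Call a set $A$ of users *regular* if $|A|\ge k'$ and its diameter is at most $\Lambda=24s_{j_{\max}}/\tau$. Let $\xi=\eta\tau/16$ and $W=\lceil4\Lambda/\tau\rceil$, and define
$$\mathrm{Center}(A)=\mathrm{Round}\big((n_f(A)-(\theta+\xi)|A|)_f\big).$$
For large $C$ we have $R<\xi k'$.

**Lemma 5.6.** If $A$ is regular, then $\mathrm{Center}(A)$ contains only features with $p_f>\theta$, and its total cost on $A$ is at most $(1+\eta)\,\mathrm{best}(A)$. If $A$ and $A\setminus\{u\}$ are both regular, then their centers are $(\epsilon,\delta)$-close.

*Proof.* Features with $p_f\le\theta$ are excluded, and features with $p_f\ge\theta+2\xi$ are included. Only the remaining features can have coordinates in $[-R,R]$. Each of them has $p_f(1-p_f)\ge\tau/8$, so there are at most $W$ of them by (5). Lemma 5.4 gives the privacy claim. Omitting such a feature adds at most $(1+\tau)2\xi\le\eta\tau/4$ to the cost per user, while its optimal cost per user is $\tau(1-p_f)\ge\tau/4$. ∎

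**Algorithm $\mathrm{Alg}_2$.**

1. Publish the sketches. Put each user in a secret sample $S$ independently with probability $q$. A user is *active* until assigned to a cluster.
2. For rounds $j=0,\dots,j_{\max}$:
   - (a) Each active user $u$ with $\ell(x_u,c)\le s_j$ for some published center $c$ joins the first such cluster.
   - (b) Visit the cells of $\sigma_j$ in a fixed order. If a cell contains $N$ active users of $S$, its *rate* is $\mu=2^{N-T}$. Open it with probability $1-e^{-\mu}$, and publish the decision. If it opens, all its active users become the *founders* of a new cluster, and their $\mathrm{Center}$ is published.
3. For each cluster $A$, publish a fresh $\mathrm{Center}(A)$ and the noisy size $\lfloor|A|+\mathrm{Lap}(1/\epsilon)\rfloor$. The members of $A$ output this final center. Unassigned users output $\emptyset$.

The transcript and $x_u$ determine when and where $u$ is assigned, regardless of $S$. The running time is polynomial in $n$, $m$ and $M=(1/\delta)^{O(1)}$.

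Fix a transcript $\omega$. Adding a user $u$ to $S$ doubles the rates of the cells that contain $u$ while $u$ is active, and changes no other factor in the probability of $\omega$. At most one of these cells opens. Since $e^{-2\mu}\le e^{-\mu}$ and $1-e^{-2\mu}\le2(1-e^{-\mu})$,
$$\Pr[\omega\mid S\cup\{u\}]\le2\Pr[\omega\mid S].\tag{10}$$

The next two lemmas transfer properties of the sample to all users.

**Lemma 5.7.** With probability at least $1-\beta$, every cluster has more than $k'$ founders.

*Proof.* The probability that some cell opens with $N<T/2$ is at most $M2^{-T/2}$. By (10), every set $Z$ of users satisfies $\Pr[Z\subseteq S\mid\omega]\le(2q)^{|Z|}$. So, given $\omega$, a cluster with at most $k'$ founders has at least $T/2$ of them in $S$ with probability at most
$$\binom{k'}{T/2}(2q)^{T/2}\le(4eqk'/T)^{T/2}\le2^{-T/2}.$$
The total failure probability is at most $2M2^{-T/2}\le\beta$. ∎

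**Lemma 5.8.** Fix the sketches and a set $Z$ of users that lies in one cell of round $j$. The expected number of users of $Z$ that are active after round $j$ is at most $\sqrt{2T|Z|/q}$.

*Proof.* Let $\mathcal E_u$ be the event that $u$ is active after round $j$. Fix $S\setminus\{u\}$. Let $P_0$ and $P_1$ be the laws of the transcript through round $j$ when $u\notin S$ and when $u\in S$.

For $\omega\in\mathcal E_u$, let $\mu(\omega)$ be the sum of the rates, with $u\notin S$, of the visited cells that contain $u$. Then $P_1(\omega)=P_0(\omega)e^{-\mu(\omega)}$. Also, $P_0(\omega)e^{\mu(\omega)}$ is the probability of $\omega$ in the process that never opens these cells, so its sum over $\mathcal E_u$ is at most one. Cauchy–Schwarz gives $P_0(\mathcal E_u)^2\le P_1(\mathcal E_u)$. Averaging and using concavity,
$$\Pr[\mathcal E_u]\le\sqrt{\Pr[\mathcal E_u\mid u\in S]}.$$

A sampled user of $Z$ stays active only if the given cell does not open. Hence
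$$q\sum_{u\in Z}\Pr[\mathcal E_u\mid u\in S]\le\max_{N\ge0}N\exp(-2^{N-T})\le2T.$$
A second application of Cauchy–Schwarz proves the lemma. ∎

*Proof of Theorem 5.2.* Call a run *sound* if the conclusion of Lemma 5.7 holds and Lemma 5.5 holds at every scale. For privacy we take $\mathcal X$ to be the rows of $G$, and for utility we add the rows of $H^*$. A run is sound with probability at least $1-2\beta$.

In a sound run, the founders of a cluster opened in round $j$ have diameter at most $10s_j/\tau$. Their average cost to their center is at most $(1+\eta)(1+4\eta)s_j\le2s_j$, so one of them is within distance $2s_j/\tau$ of it. Consequently:

$(\ast)$ A user assigned by round $j$ is within distance $12s_j/\tau$ of the first center of its cluster.

Thus every set passed to $\mathrm{Center}$ is regular, even after one user is deleted.

**Privacy.** We compare $G$ with the input in which $u$ is deleted, keeping all parameters fixed. Two such comparisons cover the replacement of a row. By (10),
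$$(1-q)\Pr[\omega\mid u\notin S]\le\Pr[\omega]\le(1+q)\Pr[\omega\mid u\notin S].$$
So, at a privacy cost of $O(\epsilon)$, we may condition on $u\notin S$. Then $u$ takes part in at most two calls to $\mathrm{Center}$ and one noisy size.

Modify those calls to omit $u$ unless both $A$ and $A\setminus\{u\}$ are regular. This affects only unsound runs, so it changes the law by at most $2\beta/(1-q)$ in total variation. By Lemma 5.6 and adaptive composition, the modified run is $(3\epsilon,2\delta)$-close to the run without $u$.

**Charges.** Charge a user $s_j$ if it is assigned in a round $j\ge2$, and zero if it is assigned in round 0 or 1. In those two rounds $s_j<\tau/10$, so in a sound run the assigned users equal their centers. Apply Lemma 5.6 to the first and final centers, and Lemma 5.5(b) to the founders. If all users are assigned, we get
$$\mathrm{cost}(H)\le(1+\eta)^2(1+4\eta)\sum_u\mathrm{charge}(u).\tag{11}$$

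**A bound for every user.** Fix a class $Y$ of $H^*$ with row $y$. Let $\ell_u=\ell(x_u,y)$, and let $\rho$ be the mean of $\ell_u$ over $Y$. Let $j^*$ be the first round with $s_{j^*}\ge2\rho$. At least half of $Y$ has $\ell_u\le s_{j^*}$, and these users lie in the cell of $\sigma_{j^*}(y)$.

Except with probability $e^{-qk/16}$, at least $qk/4\ge2T$ of them are sampled. If they are all active when the cell is visited, it opens except with probability $\exp(-2^T)$. So, except with probability $\beta$, every class has such a user assigned by round $j^*$.

By $(\ast)$, some center $c$ published by then satisfies $|c\oplus y|\le13s_{j^*}/\tau$. If $j^*=0$, this means $c=y$. Otherwise $s_{j^*}\le3\rho$. In both cases, every $u\in Y$ has
$$\ell(x_u,c)\le\ell_u+39\rho/\tau\le s_{j_{\max}}.$$
So $u$ is assigned no later than the first round $j>j^*$ with $s_j\ge\ell_u+39\rho/\tau$. The restriction $j>j^*$ matters only if $j^*=0$ and $j=1$, where the charge is zero. Therefore
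$$\mathrm{charge}(u)\le(1+\eta)(\ell_u+39\rho/\tau).\tag{12}$$

In particular, all users are assigned, so $H$ is $k'$-anonymous. For $\tau=1$ it is smooth by Lemma 5.6, since merging clusters with the same final center preserves majorities.

**A sharper bound for most users.** The *due round* of $u\in Y$ is the first $j$ with $s_j\ge\ell_u+\eta\rho$. Call $u$ *late* if $\ell_u\le39\rho/(\eta\tau)$ and $u$ is still active after its due round. Use (12) for late users and for users with larger $\ell_u$, and use the due round for the rest. This gives
$$\mathrm{charge}(u)\le(1+\eta)\Big[(1+\eta)\ell_u+\eta\rho+\frac{39\rho}\tau\mathbf 1_{u\text{ late}}\Big].$$

The last term vanishes if $\rho=0$. If $\rho>0$, the users that can be late have $\ell_u+\eta\rho\in[\eta\rho,40\rho/(\eta\tau)]$, so they have at most $N_0$ different due rounds. Those due in round $j$ lie in the cell of $\sigma_j(y)$. By Lemma 5.8, for any sketches satisfying Lemma 5.5, the expected number of late users in $Y$ is at most $N_0\sqrt{2T|Y|/q}\le N_0\zeta|Y|$.

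The terms $(39\rho/\tau)\mathbf 1_{u\text{ late}}$ therefore have total expectation at most $\eta^2\,\mathrm{cost}(H^*)$ over all classes. Except with probability $\eta$, their sum is at most $\eta\,\mathrm{cost}(H^*)$. Now (11) gives
$$\mathrm{cost}(H)\le(1+\eta)^3(1+4\eta)(1+3\eta)\,\mathrm{cost}(H^*)\le(1+\alpha)\,\mathrm{cost}(H^*).$$
The total failure probability is at most $3\beta+\eta\le\alpha$. ∎

*Proof of Theorem 5.1(ii).* We use Lemma 5.3. Suppose that $\mathrm{Opt}_k(G)\ge\tau$. By (4), some $k$-anonymous $H^*$ has cost at most $(1-\tau)|E|$. Give each of its classes its best common row. This preserves anonymity and does not increase the cost. Each such row has at most $d/\theta$ features, so we may take $\Delta=3d/\tau$.

Run $\mathrm{Alg}_2$ with accuracy $a/2$. By (4), with probability at least $1-a/2$ its output has $J(G,H)\ge\tau-a/2$ and all its clusters have at least $k'$ members.

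We build a table from the transcript alone. For a cluster with noisy size $\tilde n$, output $\lfloor(1-a/4)\tilde n\rfloor$ copies of its final center, and then pad with empty rows. If these counts are invalid, output the empty graph. For large $C$, except with further probability $a/2$, every cluster $A$ receives between $(1-a/2)|A|$ and $|A|$ rows.

Match these rows to the members of $A$ that overlap the center most. Compared with $H$, the intersection retains at least a $1-a/2$ fraction and the union does not grow. Hence $\bar J\ge\tau-a$. ∎

## 6 Conclusion

For sparse graphs, $k$-anonymity has a utility advantage over node differential privacy only when $k=O(K(d))$, apart from inputs with very few edges. Below that scale the advantage can be almost total. Above it, one can have both guarantees with nearly optimal utility.

These results are theoretical. The constants and the exponent of the running time are large, and $\mathrm{Alg}_1$ takes exponential time and need not produce a smooth output. It remains open whether a multiplicative $1+\alpha$ guarantee is possible with anonymity $(1-\alpha)k$, and what the exact threshold is when $m$ is smaller than Theorem 4.1 requires.

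## A Technical lemma

**Lemma A.1.** For every integer $w\ge1$ there is an efficiently samplable, exchangeable random vector $Z\in\mathbb R^w$ with the following properties. It always satisfies $\|Z\|_\infty\le R$, where $1\le R=O(K(w))$. Whenever $\|v\|_\infty\le1$, the vectors $Z$ and $Z+v$ are $(\epsilon,\delta)$-close.

*Proof.* Let $L'=\ln(6/\delta)$, $b=\epsilon/(4\sqrt{L'})$ and $a_j=b(wj)^{-1/4}+\frac\epsilon2\mathbf 1_{j=1}$. Let $Z$ have density proportional to $e^{-\psi(z)}$, where $\psi(z)=\sum_ja_j|z|_{(j)}$ and $|z|_{(1)}\ge\dots\ge|z|_{(w)}$ are the sorted magnitudes.

*Size.* Put $|z|_{(w+1)}=0$ and $A_j=a_1+\dots+a_j$. Then $\psi(z)=\sum_jA_j(|z|_{(j)}-|z|_{(j+1)})$. So the gaps between consecutive magnitudes are independent exponential variables with rates $A_j$, and the signs and the ordering are uniform. This also gives a sampler.

We have $A_j\ge\max\{\epsilon/2,\ bj^{3/4}w^{-1/4}\}$, so $\sum_j1/A_j\le4\sqrt w/b$. Since $\|Z\|_\infty$ is the sum of the gaps,
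$$\mathbb Ee^{\epsilon\|Z\|_\infty/4}=\prod_j\Big(1-\frac\epsilon{4A_j}\Big)^{-1}\le\exp\Big(\sum_j\frac\epsilon{2A_j}\Big)\le e^{8\sqrt{wL'}}.$$
Hence $\|Z\|_\infty\le R:=(32\sqrt{wL'}+4L')/\epsilon$, except with probability $e^{-L'}$.

*Privacy.* Given the magnitudes, $\langle\nabla\psi(Z),v\rangle$ is at most $\epsilon/2$ plus a Rademacher sum. The squared coefficients of this sum total at most $b^2\sum_j(wj)^{-1/2}\le2b^2$. By Hoeffding's inequality,
$$\mathbb E\big(\langle\nabla\psi(Z),v\rangle-\epsilon\big)_+\le\int_{\epsilon/2}^\infty e^{-r^2/(4b^2)}\,\mathrm dr\le e^{-L'}.$$

For a measurable set $S$, let $p(r)=\Pr[Z+rv\in S]$. The density is Lipschitz with integrable gradient. So $p$ is absolutely continuous, and almost everywhere
$$p'(r)=\mathbb E\big[\mathbf 1_{Z+rv\in S}\langle\nabla\psi(Z),v\rangle\big]\le\epsilon p(r)+e^{-L'}.$$
Integrating gives $p(1)\le e^\epsilon p(0)+2e^{-L'}$. The reverse inequality follows by translating $S$ and using $-v$.

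Finally, replace $Z$ by zero when $\|Z\|_\infty>R$. This adds at most $(1+e^\epsilon)e^{-L'}$ to the additive term, for a total of at most $6e^{-L'}=\delta$. ∎

## B Omitted proofs from Section 5

### B.1 Lemma 5.3

First replace every row with more than $d$ features by $\emptyset$. This extends privacy to all graphs. Run the given mechanism with $a=\alpha/4$ for every positive multiple $\tau\le1$ of $\alpha/4$. With probability at least $1-\alpha/4$, one of the resulting tables has $\bar J\ge\mathrm{Opt}_k(G)-\alpha/2$.

For each table $H$, let $I(H)$ be the maximum of $|E\cap E_H|$ over all orderings of its rows. This is the value of a maximum weight matching, and
$$\bar J(G,H)=\frac{I(H)}{|E|+|E_H|-I(H)}.$$
Both $I(H)$ and $|E|$ have sensitivity at most $d$. Estimate these $O(1)$ numbers with Laplace noise of scale $d/\epsilon$.

Since $|E|\ge Cd/\epsilon$, with probability at least $1-\alpha/2$ all errors are at most $\alpha|E|/40$. The denominator above is at least $|E|$, so every $\bar J$ is then estimated within $\alpha/4$. Output the table with the largest estimate. This step preserves both (i) and (ii). ∎

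### B.2 Lemma 5.4

Take $Z$ and $R$ from Lemma A.1 with $w=2W$. If $v$ has at most $W$ coordinates in $[-R,R]$, add distinct coordinates of $Z$ to them. Otherwise add nothing. Output the set of positive coordinates. Item 1 is immediate.

For item 2, let $I$ be the set of coordinates where $v$ or $v'$ lies in $[-R,R]$, so that $|I|\le2W$. Outside $I$ the two vectors have the same signs. Noise of size at most $R$ cannot change the sign of a coordinate outside $[-R,R]$. By exchangeability, we may therefore assume that in both runs the first $|I|$ coordinates of $Z$ are added to all of $I$. Lemma A.1 and post-processing finish the proof. ∎

### B.3 Lemma 5.5

Write $\nu=\kappa/s\le1/3$. Below we use $n^{O(t)}$ averages, each of $D$ independent variables in $[0,1]$. By Hoeffding's inequality, with probability at least $1-\beta$ all of them are within $\eta\kappa/2$ of their means. We assume this event.

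*Part (a).* Let $h=|x\oplus y|\le s/\tau$. If $F_i$ misses $x\oplus y$, then $\lambda(\sigma(x)_i-\sigma(y)_i)=0$. If it contains exactly one feature of $x\oplus y$, this quantity is that feature's contribution to $\ell(x,y)$. So its mean differs from $\nu\ell(x,y)$ by at most $(\nu h)^2\le\eta\kappa/2$. Multiplying by $s/\kappa$ proves (a).

*Diameter.* The sketch of a row in the cell of $z$ differs from $z$ in at most a $2\kappa/\tau$ fraction of the coordinates. So the sketches of two rows in one cell differ in at most a $4\kappa/\tau$ fraction.

Now suppose that $h=|x\oplus x'|>10s/\tau$. We have $|1-\nu+\nu e^{2\pi\mathrm i/3}|^2=1-3\nu(1-\nu)\le e^{-2\nu}$. Fourier inversion on $\mathbb Z_3$ gives
$$\Pr[\sigma(x)_i\ne\sigma(x')_i]\ge\tfrac23(1-e^{-\nu h})\ge\tfrac23(1-e^{-10\kappa/\tau})\ge5\kappa/\tau .$$
The empirical fraction therefore exceeds $4\kappa/\tau$, so $x$ and $x'$ share no cell.

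*Cost of tuples.* Let $\chi(p)=\min\{p,\tau(1-p)\}$. Fix a $t$-tuple $Q$ of rows of $\mathcal X$ with diameter at most $10s/\tau$. At most $10ts/\tau\le\eta/\nu$ features are nonconstant on $Q$. Define
$$X_i(Q)=\min_{z\in\mathbb Z_3}\frac1t\sum_{x\in Q}\lambda(\sigma(x)_i-z).$$
Suppose that $F_i$ contains exactly one nonconstant feature, and that it has frequency $p$ in $Q$. The three choices of $z$ then give $p$, $\tau(1-p)$ and $1-p+\tau p$, so $X_i(Q)=\chi(p)$. Hence $\mathbb EX_i(Q)\ge(1-\eta)\nu\,\mathrm{best}(Q)/t$.

If $Q$ lies in any cell, the average of the $X_i(Q)$ is at most $(1+\eta)\kappa$. It follows that
$$\frac{\mathrm{best}(Q)}t\le\frac{1+3\eta/2}{1-\eta}\,s\le(1+3\eta)s.\tag{13}$$

*Cost of arbitrary multisets.* Let $Q$ consist of $t$ independent uniform rows of $A$. Consider a feature with frequency $p$ in $A$ and $\hat p$ in $Q$, so that $\mathrm{Var}\,\hat p=p(1-p)/t$. Since $\chi(p)=p-(1+\tau)(p-\theta)_+$,
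$$\chi(p)-\mathbb E\chi(\hat p)=(1+\tau)\big[\mathbb E(\hat p-\theta)_+-(p-\theta)_+\big].$$

If $|p-\theta|\ge\theta/2$, the inequality $(r-b)_+\le r^2/(4b)$ with $b=|p-\theta|$ bounds the bracket by $\mathrm{Var}\,\hat p/(2\theta)$. Otherwise $p(1-p)\ge\theta/8$, and the bracket is at most $\sqrt{\mathrm{Var}\,\hat p}$. In both cases it is at most $3p(1-p)/\sqrt{\theta t}$.

Summing over the features and using (5), (13) and the choice of $t$, we obtain
$$\frac{\mathrm{best}(A)}{|A|}\le\frac{\mathbb E\,\mathrm{best}(Q)}t+\frac{3\,\mathrm{diam}(A)}{\sqrt{\theta t}}\le(1+4\eta)s.\qquad∎$$
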